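# On the Stationarity of Language Models: Removing Error Accumulation by Reading Backward

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether error accumulation in language models can be removed without giving up diversity, as measured by log loss. Earlier work corrects one statistic, the entropy, at one generation length, using human text and an assumed regression oracle. We ask instead for generations that stay close to human text in every local statistic and at every length. Our starting point is that human text is stationary, so drift can be detected from the model alone. We prove that any model that can be read in both directions can be made exactly stationary, in polynomial time and without data. Its log loss rises by at most an arbitrarily small tolerance, on all stationary sources at once. If the original model has KL divergence $\delta$ on one window of text, then each window that the new model generates, however late, is within squared Hellinger distance about $4\delta$ of human text. No mixing or recovery assumption is needed. Separately trained forward and backward models also suffice, with $\delta$ replaced by the sum of their divergences. Is the backward direction necessary? We prove that it is: with left-to-right queries alone, stability multiplies the excess log loss by the window length, and this factor is tight up to logarithms.

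## 1 Introduction

We study error accumulation, the tendency of a language model's generations to drift away from human text. Its best-known symptom is entropy miscalibration: log loss on human text is flat across positions, while the entropy of the model's own samples keeps rising (Braverman et al., 2020). Cao et al. (2025) found that on natural language this drift barely shrinks with scale. They also found that lower temperatures and instruction tuning suppress it by raising log loss, their measure of diversity. This led them to ask whether stability and diversity can be had together.

They gave evidence that the answer is yes. Given human text and a black box that learns to predict future entropy, one can calibrate the total entropy at a chosen length without raising log loss. However, entropy is only one statistic, and a model can derail without changing it. Can we remove error accumulation itself, so that the millionth window of a generation is about as good as the first?

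To build intuition, we return to the flat curve and the rising one. Windows cut at random from human text begin and end in the same distribution. A model that drifts violates this constraint, and so wastes probability, whatever the true distribution is. Restoring the constraint is a classical problem called matrix balancing. Here the matrix has a row for every possible context, so the classical algorithms take exponential time.

Our main result solves this problem in polynomial time. The algorithm walks forward and backward through text, keeping a clipped running sum of the imbalance that it sees. It uses this sum to recover wasted probability, and spends that probability on occasional restarts. We prove that after a constant number of iterations the savings pay for the restarts. The result is an exactly stationary model with essentially no increase in log loss. Its generation error and its entropy calibration error obey bounds that do not depend on the length of the generation. The polynomial has very high degree, so this is a result about what is possible and not a practical decoder.

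Could a better left-to-right decoder do the same? We prove that it could not. Consider any decoder that makes polynomially many next-token queries, with arbitrary lookahead, backtracking, and access to human samples. If it preserves the excess log loss up to a constant factor, then in the worst case its generation error shrinks only logarithmically as the model improves. We also determine, up to logarithms, how much log loss such a decoder must give up.

## 2 Preliminaries

Fix a vocabulary $\mathcal V$, a prompt length $n$, and a window length $T\ge 2n$. A *context* is a string $z\in\mathcal V^n$, and a *window* is a string $y\in\mathcal V^T$. We write $y^-$ and $y^+$ for the first and last $n$ tokens of $y$.

Human text is a stationary token process, and $p^*$ is the law of $T$ consecutive tokens. We assume nothing else about it. Stationarity holds by construction when windows are cut at a uniformly random position of a cyclically concatenated corpus. Call a distribution on windows *balanced* if $Y^-$ and $Y^+$ have the same law. In particular, $p^*$ is balanced. The log loss of a model $p$, which need not be normalized, is
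$$\mathcal L(p^*\,\|\,p)=\mathbb E_{Y\sim p^*}[-\log p(Y)].$$

A model generates long text in *rounds*. Given a context $z$, it draws $Y\sim p(\cdot\mid Y^-=z)$, outputs the $T-n$ new tokens, and continues from $Y^+$. If $p$ is balanced and supplies its own prompt, its windows form an exactly stationary Markov chain. We evaluate generation from a human prompt.

To measure stability, we use the squared Hellinger distance $h^2(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. The distance $h$ is a metric and does not increase when the same random map is applied to both distributions. It also satisfies
$$\mathrm{TV}\le h,\qquad h^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\},\qquad \sqrt{p(S)}\le\sqrt{q(S)}+h(p,q).$$
A *decoder* is any randomized procedure that extends a prompt. Its *generation error* at round $t$ is
$$\mathrm{Err}_t=h^2\big(\text{law of the last $T$ tokens after round } t,\ p^*\big).$$
This controls every bounded statistic of the window. It also bounds the probability of text that humans never write.

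To measure diversity, let $\bar H=H_{p^*}(Y\mid Y^-)/(T-n)$ be the entropy per token of a human response given its prompt. A decoder's *excess loss* over $t$ rounds is its log loss per token on the next $t(T-n)$ human tokens, minus $\bar H$. A model with $\mathrm{KL}(p^*\|\hat p)\le\delta$ has excess loss at most $\delta/(T-n)$ for every $t$.

Finally, let $H_s$ be the expected next-token entropy at generation step $s$, and let $\mathcal L_s$ be the log loss at step $s$ of human text. Entropy calibration asks that these agree. For a model with KL divergence $\varepsilon$ per token, Corollary 4.2 of Braverman et al. (2020) bounds their average gap over $s$ steps by roughly $\sqrt{\varepsilon s}\log|\mathcal V|$. Our goal is to remove the dependence on length from both this gap and $\mathrm{Err}_t$, while keeping the log loss.

## 3 Intuition: Drift as Unbalanced Flow

Consider a variant of the derailing model of Cao et al. (2025). Contexts are either coherent or derailed, and human text is always coherent. The model is exact, except that it starts derailed with probability $q$, derails with probability $q$ in each round, and never recovers. Then $\delta\approx2q$, yet almost every long generation ends up derailed.

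The obvious remedy is to restart with probability $\eta$ in each round. This leaves about a $q/(q+\eta)$ fraction of the text derailed, and it can cost about $\eta$ in log loss per round. A small error therefore requires an excess loss far above that of the original model.

A better remedy uses the fact that more probability enters the derailed contexts than leaves them. View each window $y$ as an edge from $y^-$ to $y^+$, and call a nonnegative function $F$ on windows a *flow*. Define
$$|F|=\sum_yF(y),\qquad \mathrm{out}_F(z)=\sum_{y^-=z}F(y),\qquad \mathrm{in}_F(z)=\sum_{y^+=z}F(y),$$
and let $\operatorname{div}F=\mathrm{in}_F-\mathrm{out}_F$. A *potential* is a real function $w$ on contexts. It tilts a flow by
$$F_w(y)=F(y)\,e^{\nabla w(y)},\qquad \nabla w(y)=w(y^+)-w(y^-).$$
The *cost* of a flow is
$$J(F)=\sum_z\max\{\mathrm{in}_F(z),\mathrm{out}_F(z)\}=|F|+\tfrac12\|\operatorname{div}F\|_1 .$$

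**Proposition 3.1.** *For every nonzero flow $F$, potential $w$, and balanced $p^*$,*
$$\mathcal L(p^*\,\|\,F_w)=\mathcal L(p^*\,\|\,F).\tag{1}$$
*Moreover, there is a balanced distribution $p\ge F_w/J(F_w)$, whose log loss is therefore at most $\mathcal L(p^*\|F)+\log J(F_w)$.*

*Proof.* Balance gives $\mathbb E_{p^*}\nabla w=0$, which is (1). Now add windows to $F_w$ that lead from contexts with surplus inflow to contexts with surplus outflow. These restarts balance the flow using mass $\frac12\|\operatorname{div}F_w\|_1$. Normalizing gives $p$. ∎

Tilting is thus free, and we need a potential with $J(F_w)\le1$. Taking $F=\hat p$ and $w=0$ does not suffice, because the restarts can then cost order $\sqrt\delta$, far more than $\delta$.

There are two obstacles to doing better. First, the inflow to a context is a sum over all its possible pasts, which a left-to-right model does not expose. Second, we can access a potential only by sampling. Each iteration of a balancing algorithm then multiplies the running time by a polynomial, so we can afford only a constant number of iterations, however small the target error.

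## 4 Theory: Flow Balancing

We overcome the first obstacle with a backward model, and the second with a reflected random walk.

### 4.1 Definitions

Let $f$ and $g$ be distributions on windows, called the forward and backward models. They may be equal. For a parameter $\kappa\ge2$, we combine them into the flow
$$F=\min\{\sqrt{fg},\ \kappa f,\ \kappa g\},\qquad\text{which has } |F|\le1 .$$
Let $a$ be the law of $Y^-$ under $f$, and $b$ the law of $Y^+$ under $g$. Let $\mu$ be the average of $a$, $b$, and the uniform distribution on contexts.

For a run of $R$ iterations, set $\Lambda=3\kappa e^{R/2+1}$. Call $w$ *admissible* if $|\nabla w|\le R/2+1$ everywhere. Then $F_w\le(\Lambda/3)\min\{f,g\}$.

A *probe* of $F_w$ at $z$ returns at most one window, labeled forward or backward. Each $y$ with $y^-=z$ is returned as forward with probability $F_w(y)/(\Lambda\mu(z))$. Each $y$ with $y^+=z$ is returned as backward with probability $F_w(y)/(\Lambda\mu(z))$. The *walk* on $F_w$ probes its current context and moves to the other end of the returned window. It stays put if nothing is returned.

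### 4.2 Assumptions

Our only assumption concerns access to the models.

**Assumption 4.1.** We can evaluate $f,g,a,b$. We can sample from $a$, $b$, $f(\cdot\mid Y^-=z)$, and $g(\cdot\mid Y^+=z)$.

Each operation takes at most $T$ calls when $f$ is a next-token predictor and $g$ is a previous-token predictor. The latter is obtained by training on reversed text, and empirically its log loss is only slightly worse (Papadopoulos et al., 2024). We count model calls, real arithmetic, and uniform random draws as unit cost.

The assumption lets us implement a probe exactly:

- With probability $a(z)/(3\mu(z))$, draw $y\sim f(\cdot\mid Y^-=z)$. Return it as forward with probability $3F_w(y)/(\Lambda f(y))$.
- With probability $b(z)/(3\mu(z))$, draw $y\sim g(\cdot\mid Y^+=z)$. Return it as backward with probability $3F_w(y)/(\Lambda g(y))$.
- In all other cases, return nothing.

> **Algorithm 1: Flow balancing**
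>
> **Inputs:** models $f,g$, parameter $\kappa$, iterations $R$, walk length $m$, sample size $M$
>
> 1. Initialize $w_0=0$.
> 2. For $k=0,\dots,R-1$, let $\hat u_k$ be the function computed by Algorithm 2 on $F_{w_k}$. Define the candidate $v_k=w_k-\hat u_k$ and the next iterate $w_{k+1}=w_k-\hat u_k/2$.
> 3. Add restarts to each $F_{v_k}$ to form a balanced model (Lemma A.3).
> 4. Return the model with the smallest estimated cost.

> **Algorithm 2: Potential estimation via a reflected walk**
>
> **Inputs:** flow $F_w$, context $z$, walk length $m$, sample size $M$
>
> For any context $z'$, let $\hat d(z')$ be the fraction of backward results minus the fraction of forward results among $M$ probes at $z'$.
>
> 1. Draw $s$ uniformly from $\{1,\dots,m\}$ and walk $s-1$ steps from $z$. List the visited contexts in reverse order as $Z_1,\dots,Z_s=z$.
> 2. Set $U_0=0$. For $i=1,\dots,s$, let $U_i$ be $U_{i-1}+\hat d(Z_i)$ clipped to $[-\frac12,\frac12]$.
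> 3. Return the average of $U_s$ over $M$ repetitions of steps 1 and 2.

No potential is ever stored as a table. Each estimator has its own random seed, drawn once and reused for every argument. It is therefore a fixed function, which we evaluate on demand.

### 4.3 Main theorem

**Theorem 4.2.** *Suppose Assumption 4.1 holds, and let $\gamma,\beta\in(0,1)$. With $R=100$ and suitable $m,M$, Algorithm 1 returns a sampler for an exactly balanced model $\tilde p$. It uses no human text. Its running time, and the expected time to generate each round, are polynomial in $T,|\mathcal V|,\kappa,1/\gamma$, and $\log(1/\beta)$. With probability at least $1-\beta$, the following hold simultaneously for all balanced $p^*$:*
$$\mathcal L(p^*\|\tilde p)\le\frac{\mathcal L(p^*\|f)+\mathcal L(p^*\|g)}2+\mathbb E_{p^*}\Big(\tfrac12\big|\log\tfrac fg\big|-\log\kappa\Big)_++\gamma,\tag{2}$$
$$\mathrm{KL}(p^*\|\tilde p)\le\mathrm{KL}(p^*\|f)+\mathrm{KL}(p^*\|g)+\gamma.\tag{3}$$
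*In particular, if $f=g=\hat p$, then*
$$\mathcal L(p^*\|\tilde p)\le\mathcal L(p^*\|\hat p)+\gamma.$$
*With $R=1$, (3) holds with the sum of divergences multiplied by 16.*

The expectation in (2) involves only human windows on which the two models disagree by a factor above $\kappa^2$, which can be any polynomial. Inequality (3) needs no agreement at all. The next statement turns balance into stability.

**Corollary 4.3.** *Let $D=\mathrm{KL}(p^*\|\tilde p)$, and generate with $\tilde p$ from a human prompt. For every round $t$,*
$$\mathrm{Err}_t\le4D,\qquad \text{excess loss}\le\frac D{T-n}.$$
*If $D\le1/4$, then at every generation step $s$, with $H_{\rm b}$ the binary entropy,*
$$|H_s-\mathcal L_s|\le3\sqrt D\log|\mathcal V|+H_{\rm b}(\sqrt D)+D .$$

When $f=g$ has divergence $\delta$, we have $D\le\delta+\gamma$. The model then keeps its bound on excess loss, and its generation error stays below $4(\delta+\gamma)$ forever. More generally, any scaling law for the divergences of $f$ and $g$ becomes a bound with the same exponent on generation error at unlimited length.

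*Why do a constant number of iterations suffice?* Each iteration is governed by a number $B_k$ that measures the remaining imbalance. Stopping costs at most about $3B_k$, and continuing frees mass about $B_k/5$. If the mass freed so far never covers the cost of stopping, it must grow geometrically. But a potential $w$ can free at most $2B_0(1+\|w\|_\infty)$, and our potentials grow only linearly.

Two limitations should be noted. The estimates are nested $R$ deep, so the algorithm is impractical. Also, Corollary 4.3 is informative only when the divergence over a whole window is small. Unlike the data-driven procedure of Cao et al. (2025), it does not calibrate an inaccurate model to arbitrary precision. For long windows, a much cheaper use of the backward model gives a one-sided guarantee that depends only on the error per token.

**Proposition 4.4.** *Let $f_k$ be the law of the first $k$ tokens under $f$, and $g_k$ that of the last $k$ tokens under $g$. Suppose the KL divergence from $k$ human tokens to each is at most $k\varepsilon$, for all $k\le T$. Let $N=2^d\le T$ with $d\ge1$ and $200d^3N\varepsilon\le1$.*

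*Draw a segment $y\sim f_N$, and accept it if $|\log f_{|I|}(y_I)-\log g_{|I|}(y_I)|\le1/d$ on every dyadic interval $I$ with $|I|\ge2$. Concatenate independent accepted segments, starting at a uniform offset in the first. Then each draw is accepted with probability at least $1/2$. For any $\ell\ge2$ and $S\subseteq\mathcal V^\ell$, at every position,*
$$\Pr[\text{the next $\ell$ tokens lie in }S]\le30\Pr[\ell\text{ human tokens lie in }S]+2\ell/N .$$

This decoder makes $O(d)$ expected model calls per token. When $T\ge1/\varepsilon$, the last term can be made $O(\ell\varepsilon\log^3(1/\varepsilon))$. The decoder is unprompted, and we claim no log loss guarantee for it.

## 5 Theory: The Price of Reading Left to Right

What if we have only a next-token predictor? Bayes' rule lets us step backward by one token, by trying each token in the vocabulary. Applying Theorem 4.2 to these small steps gives the following.

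**Theorem 5.1.** *Given only next-token queries to $\hat p$, and no human text, we can construct a decoder with expected time $\mathrm{poly}(T,|\mathcal V|,1/\gamma,\log(1/\beta))$ per token. With probability at least $1-\beta$, for every stationary source with $\mathrm{KL}(p^*\|\hat p)\le\delta$ and every $t$,*
$$\mathrm{Err}_t\le13T(\delta+\gamma),\qquad\text{excess loss}\le\delta+\gamma .$$

The error is still independent of $t$. However, the excess loss per token has grown from about $\delta/T$ to $\delta$. This factor cannot be avoided.

**Theorem 5.2.** *There is an absolute constant $C$ such that the following holds with $c=10^{-4}$. Let $|\mathcal V|=3$, $T=2n$, $0<\delta\le1/2$, and $Q\ge2$. Set $j=2\lceil C\log(Q/\delta)\rceil$, and let*
$$1\le K\le c\min\{T/j^2,\ 1/\delta\},\qquad t=\lfloor1/(24K\delta)\rfloor .$$
*Consider a decoder that produces $t$ rounds using, on every input, an expected total of at most $Q$ next-token queries and independent samples from $p^*$, including preprocessing. Then there are a stationary source and a model with $\mathrm{KL}(p^*\|\hat p)\le\delta$ for which at least one of the following holds:*

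*(a) the excess loss over $t$ rounds exceeds $K\delta/T$;*

*(b) with probability at least $c/(Kj)$, round $t$ contains text that the source never produces.*

For constant $K$ and polynomial $Q$, the error in (b) is $\Omega(1/\log(T/\delta))$, whereas a backward model attains $O(\delta)$. For tightness, take $\delta=T^{-3}$ and polynomially many queries. Error $O(T\delta)$ is then attainable with $K=O(T)$, and it is not attainable with $K=o(T/\log^2T)$.

In the hard instance, the model slowly leaks into a trap that looks ordinary when explored forward. The entropy of the model's next round is the same inside and outside the trap, so monitoring that entropy does not reveal the failure.

## 6 Additional Related Work

Recent work on entropy calibration develops practical decoders. Ahmed and Singh (2026) propose entropy-aligned decoding. Uffenheimer and Weinstein (2026) implement next-token tilts by rejection sampling, which matches a chosen statistic on human prefixes. Our guarantees concern the distribution of whole windows after arbitrarily long generated prefixes.

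Classical length-independent bounds assume a contracting chain and a small error at every context (Mitrophanov, 2005; see Yellin Bergovoy et al., 2026, for language models). In imitation learning, the standard remedy queries the expert on the learner's states (Ross et al., 2011). We need none of these. Backward models have been used empirically for robust imitation (Park and Wong, 2022), and Braverman et al. (2020) list reverse language models as a direction for future study.

Projecting onto a convex set that contains the truth cannot increase KL divergence (Csiszár, 1975). This already gives a balanced model if computation is ignored. Mohri et al. (2025) develop that principle into a theory of self-improvement under invariances with finite orbits. Marginal constraints also underlie the smoothing method of Kneser and Ney (1995). Our contribution is to obtain the guarantee in polynomial time, and to identify the access that this requires.

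Matrix balancing goes back to Osborne (1960). Our outer loop resembles box-constrained Newton methods for explicit matrices (Cohen et al., 2017; Allen-Zhu et al., 2017), and our restarts resemble the rounding step of Altschuler et al. (2017). Random walks are a standard tool for solving Laplacian systems locally (Andoni et al., 2019), and the clipped sum is a discrete reflection in the sense of Skorokhod (1961). Repairing a distribution on demand is the subject of sampling correctors (Canonne et al., 2018). Our lower bound uses the random labeling technique of Shoup (1997).

## 7 Conclusion

For stationary text, a model that is accurate on one window in both directions can be made to stay accurate indefinitely, without a mixing assumption or new data. A left-to-right model cannot do so efficiently without a large increase in excess log loss. The main open problems are to make flow balancing practical, perhaps by learning the potential, and to find a two-sided guarantee when the divergence over a window is large.

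## A Proofs for Flow Balancing

We repeatedly use the identity
$$\sum_y\Phi(y)\nabla w(y)=\langle w,\operatorname{div}\Phi\rangle,\tag{4}$$
which holds for any real function $\Phi$ on windows. The cost $J$ is monotone, homogeneous, and subadditive on flows, and $J(\Phi)\le2|\Phi|$. For admissible $w$ we have $\mathrm{in}_{F_w}+\mathrm{out}_{F_w}\le\Lambda\mu$, so $|F_w|\le J(F_w)\le\Lambda$. Since $\|w_k\|_\infty\le k/4$, every potential in Algorithm 1 is admissible.

Set
$$\eta=\gamma/20,\qquad\xi=\eta^3/(3\Lambda^2),\qquad\tau=5\Lambda\xi,\qquad m=\lceil1/\xi\rceil ,$$
so that $31\tau\le\eta$. The algorithm uses $O(R)$ estimators. Given the earlier seeds, each value of each estimator is an average of $M$ independent variables in $[-1,1]$. Take $M=O(\xi^{-2}(n\log|\mathcal V|+\log(2R/\beta)))$. By Hoeffding's inequality and a union bound over contexts, with probability at least $1-\beta$ all these averages are within $\xi$ of their means. We condition on this event, which does not involve $p^*$.

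The proof rests on three lemmas. The first shows that the reflected walk removes most of the imbalance, to first order.

**Lemma A.1.** *Let $\Phi=F_{w_k}$. With $\hat d$ fixed, let $u(z)$ be the mean of $U_s$ in Algorithm 2. Define*
$$A=\sum_y\Phi\nabla u,\qquad B_k=A+2\Lambda\xi,\qquad r=\operatorname{div}\big(\Phi\,(1-\nabla u)\big).$$
*Then $\|r\|_1\le2B_k$ and $\sum_y\Phi(\nabla u)^2\le2B_k$.*

The second bounds the cost of stopping, the gain from continuing, and the total gain available.

**Lemma A.2.** *For $0\le k<R$ and every potential $w$,*
$$J(F_{v_k})\le|F_{w_k}|+3B_k+\tau,\tag{5}$$
$$|F_{w_{k+1}}|\le|F_{w_k}|-B_k/5+\tau,\tag{6}$$
$$|F_w|\ge|F|-2B_0(1+\|w\|_\infty).\tag{7}$$

The third makes Proposition 3.1 efficient.

**Lemma A.3.** *For an admissible potential $v$, we can construct a function $0<\rho\le2\Lambda\mu$ on contexts and an exactly balanced model $\tilde p$ such that*
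$$\|\rho\|_1\le J(F_v)+3\eta,\qquad\tilde p\ge e^{-4\eta}F_v/\|\rho\|_1 .$$
*Evaluating $\rho$, and sampling $\tilde p$ with or without a prompt, take polynomial expected time and polynomially many expected evaluations of $v$.*

In the last step of Algorithm 1, the estimated cost is an estimate of $\|\rho\|_1=\mathbb E_\mu[\rho/\mu]$ from $M$ samples. Its error is at most $2\Lambda\xi\le\eta$.

**Proof of Theorem 4.2.** The returned model has $\|\rho\|_1\le\min_kJ(F_{v_k})+5\eta$. By Lemma A.3 and (1),
$$\mathcal L(p^*\|\tilde p)\le\mathcal L(p^*\|F)+4\eta+\log\Big(\min_kJ(F_{v_k})+5\eta\Big).\tag{8}$$

Let $R=100$. We claim that $\min_kJ(F_{v_k})\le|F|+31\tau$. Suppose not, and let $G_k=|F|-|F_{w_k}|$ be the mass freed so far. Then (5) gives $3B_k>G_k+30\tau$ for every $k<100$. By (6),
$$G_{k+1}\ge G_k+B_k/5-\tau>\tfrac{16}{15}G_k .$$
Since $G_0=0$, we have $B_0>10\tau$, and so $G_1\ge B_0/5-\tau>B_0/10>0$. It follows that
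$$G_{100}>(16/15)^{99}B_0/10>59B_0 .$$
But $\|w_{100}\|_\infty\le25$, so (7) gives $G_{100}\le52B_0$. This contradiction proves the claim.

Because $|F|\le1$ and $31\tau\le\eta$, inequality (8) now gives $\mathcal L(p^*\|\tilde p)\le\mathcal L(p^*\|F)+10\eta$. Inequality (2) follows from
$$-\log F=-\tfrac12\log(fg)+\big(\tfrac12|\log(f/g)|-\log\kappa\big)_+ .$$
For (3), the condition $\kappa\ge2$ gives $F\ge2fg/(f+g)$. Hence
$$\mathcal L(p^*\|F)\le\mathcal L(p^*\|f)+\mathcal L(p^*\|g)-\mathcal L\big(p^*\,\big\|\,\tfrac{f+g}2\big),$$
and the last loss is at least the entropy $H(p^*)$. Subtracting $H(p^*)$ proves (3).

Next, let $R=1$ and $D_0=\mathcal L(p^*\|F)-H(p^*)$. By (1), Jensen's inequality, and (6),
$$D_0\ge-\log|F_{w_1}|\ge1-|F_{w_1}|\ge B_0/5-\tau .$$
Then (5) gives $J(F_{v_0})\le1+15D_0+16\tau$, and (8) gives $\mathrm{KL}(p^*\|\tilde p)\le16D_0+\gamma$. We showed above that $D_0$ is at most the sum of the two divergences.

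Finally, one evaluation of $w_{k+1}$ or $v_k$ takes $O(M^2m)$ probes, each using two evaluations of $w_k$. Since $R$ is constant, the total time is polynomial. ∎

It remains to prove the lemmas.

**Proof of Lemma A.1.** Let $W$ be the transition matrix of the walk on $\Phi$. For $z\ne z'$, the quantity $\Lambda\mu(z)W(z,z')$ is the total flow between $z$ and $z'$ in both directions. Thus $W$ is reversible with respect to $\mu$, and
$$\operatorname{div}(\Phi\nabla u)=\Lambda\mu\,(u-Wu).\tag{9}$$
The mean of $\hat d$ is $d=\operatorname{div}\Phi/(\Lambda\mu)$, so $\|\hat d-d\|_\infty\le\xi$.

Let $Z_1,\dots,Z_m$ be the walk started from $\mu$, and define $U_s$ by the clipped recursion. Let
$$O_s=U_{s-1}+\hat d(Z_s)-U_s$$
be the amount clipped off. Write $u_s(z)=\mathbb E[U_s\mid Z_s=z]$ and $o_s(z)=\mathbb E[O_s\mid Z_s=z]$, with $u_0=0$. By reversibility, Algorithm 2 samples the past of this walk given $Z_s=z$. Hence $u=\frac1m\sum_su_s$.

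Reversibility and the Markov property also give $u_s=Wu_{s-1}+\hat d-o_s$. Averaging over $s$,
$$u-Wu=\hat d-\frac1m\sum_so_s-\frac{Wu_m}m .$$
By (9), $r=\Lambda\mu\,(d-u+Wu)$. Therefore
$$\|r\|_1\le\Lambda\Big(\xi+\frac1m\sum_s\mathbb E|O_s|+\frac1{2m}\Big).\tag{10}$$

We now bound the clipped amounts. If $O_s\ne0$, then $U_s=\frac12\operatorname{sign}(O_s)$, so in all cases $U_sO_s=|O_s|/2$. Also,
$$\sum_sU_s(U_s-U_{s-1})=\tfrac12U_m^2+\tfrac12\sum_s(U_s-U_{s-1})^2\ge0 .$$
Multiplying the definition of $O_s$ by $U_s$ and summing gives $\sum_s|O_s|\le2\sum_sU_s\hat d(Z_s)$. Taking expectations and using (4),
$$\frac1m\sum_s\mathbb E|O_s|\le2\,\mathbb E_\mu[u\hat d]\le2\,\mathbb E_\mu[ud]+\xi=\frac{2A}\Lambda+\xi .$$
Substituting into (10) gives $\|r\|_1\le2A+3\Lambda\xi\le2B_k$. One more use of (4) gives
$$\sum_y\Phi(\nabla u)^2=A-\langle u,r\rangle\le A+\tfrac12\|r\|_1\le2B_k .\qquad∎$$

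**Proof of Lemma A.2.** Use the notation of Lemma A.1, and note that $|\nabla u|\le1$. For $|x|\le1$,
$$0\le e^{-x}-(1-x)\le\tfrac34x^2,\qquad e^{-x/2}\le1-\tfrac x2+0.15x^2 .$$
By the first inequality, $\Phi_{-u}$ is the sum of the flow $\Phi(1-\nabla u)$ and a flow of mass at most $\frac32B_k$. Hence
$$J(\Phi_{-u})\le|\Phi|-A+\tfrac12\|r\|_1+3B_k\le|\Phi|+3B_k+2\Lambda\xi .$$
By the second,
$$|\Phi_{-u/2}|\le|\Phi|-A/2+0.3B_k=|\Phi|-B_k/5+\Lambda\xi .$$
Both left sides are at most $\Lambda$, by admissibility. Replacing $u$ with $\hat u_k$ multiplies each by at most $e^{2\xi}\le1+3\xi$. This proves (5) and (6).

For (7), take $k=0$, so that $\Phi=F$. For $s\ge0$ and real $x$,
$$e^x\ge sx+s-s\log s\ge sx+1-(1-s)^2 .$$
Apply this with $s=1-\nabla u$ and $x=\nabla w$, and sum against $F$. By (4) and Lemma A.1,
$$|F_w|\ge\langle w,r\rangle+|F|-\sum_yF(\nabla u)^2\ge|F|-2B_0\|w\|_\infty-2B_0 .\qquad∎$$

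**Proof of Lemma A.3.** Let $\omega$ be the distribution on windows whose two ends are independent draws from $\mu$ and whose middle is uniform. Set $\Psi=F_v+\eta\omega$. Its outflow $o$ and inflow $i$ lie in $[\eta\mu,(\Lambda+\eta)\mu]$.

Estimate $o$ and $i$ by multiplying the forward and backward frequencies of $M$ probes by $\Lambda\mu$ and adding $\eta\mu$. The estimates $\hat o$ and $\hat\imath$ have error at most $\Lambda\xi\mu$. Define
$$\rho=\max\{\hat o,\hat\imath\}+\eta\mu,\qquad\nu=\frac{\rho-\hat\imath}{\|\rho-\hat\imath\|_1}.$$
The stated bounds on $\rho$ follow.

*The sampler.* At context $z$, with probability $\hat o(z)/\rho(z)$, draw a window leaving $z$ in proportion to $\Psi$. Otherwise restart: follow $z$ with a uniform middle and an ending drawn from $\nu$.

Both draws can be made exactly by rejection. For the first, each trial probes with probability $\Lambda/(\Lambda+\eta)$ and accepts only a forward result. With the remaining probability it returns a draw from $\omega(\cdot\mid Y^-=z)$. For $\nu$, propose from $\mu$ and accept with probability $(\rho-\hat\imath)/(2\Lambda\mu)$. Every trial succeeds with probability at least $\theta=\eta/(2\Lambda)$.

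The restart probability is also at least $\theta$ at every context. The chain on contexts thus has the form $\theta\mathbf 1\nu+(1-\theta)P'$, where $P'$ is the same sampler with a lower restart probability. Its unique stationary law is $\tilde\pi=\sum_{s\ge0}\theta(1-\theta)^s\nu P'^s$, which we can sample exactly. Let $\tilde p$ be the law of a window generated from $\tilde\pi$. It is exactly balanced.

*The lower bound on $\tilde p$.* Let $\Psi'(y)=\Psi(y)\,\hat o(y^-)/o(y^-)$, with inflow $i'$. Since $|\hat o/o-1|\le\Lambda\xi/\eta$,
$$\Psi'\ge(1-\eta)F_v,\qquad|i'-\hat\imath|\le\frac{3\Lambda^2\xi}\eta\,\mu=\eta^2\mu\le\eta(\rho-\hat\imath).$$
Let $P$ be the substochastic matrix of moves that are not restarts. Treating functions on contexts as row vectors, we have $\rho P=i'$. Therefore
$$\rho=(\rho-i')(I-P)^{-1}.$$
The stationarity equation says that $\tilde\pi(I-P)$ is a multiple of $\nu$. So $\tilde\pi$ is proportional to $x=(\rho-\hat\imath)(I-P)^{-1}$. The matrix $(I-P)^{-1}=\sum_sP^s$ is nonnegative, which gives $(1-\eta)x\le\rho\le(1+\eta)x$. Finally,
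$$\tilde p(y)\ge\tilde\pi(y^-)\frac{\Psi'(y)}{\rho(y^-)}\ge\frac{(1-\eta)^2}{1+\eta}\cdot\frac{F_v(y)}{\|\rho\|_1}\ge e^{-4\eta}\frac{F_v(y)}{\|\rho\|_1}.\qquad∎$$

**Proof of Corollary 4.3.** Let $\pi^*$ be the law of a human prompt, and let $p_t$ be the law of the window in round $t$. The sampler preserves $\tilde\pi$, so data processing gives
$$\mathrm{KL}(p_t\|\tilde p)\le\mathrm{KL}(\pi^*\|\tilde\pi)\le D .$$
Hence $h(p_t,p^*)\le h(p_t,\tilde p)+h(\tilde p,p^*)\le2\sqrt D$. By stationarity of human text and the chain rule, each round has log loss at most $H_{p^*}(Y\mid Y^-)+D$. This bounds the excess loss.

Suppose step $s$ is position $i$ of the window in round $t$. Then $H_s=\mathbb E_{p_t}H(\tilde p(\cdot\mid Y_{<i}))$. Replacing $p_t$ by $p^*$ changes this by at most $2\sqrt D\log|\mathcal V|$.

Under $p^*$, the expected KL divergence from $p^*(\cdot\mid Y_{<i})$ to $\tilde p(\cdot\mid Y_{<i})$ is at most $D$, so their expected total variation distance is at most $\sqrt D$. Two distributions on $\mathcal V$ at total variation distance $x$ differ in entropy by at most $x\log|\mathcal V|+H_{\rm b}(x)$ (Audenaert, 2007). By concavity, replacing $\tilde p$ by $p^*$ inside the entropy costs at most $\sqrt D\log|\mathcal V|+H_{\rm b}(\sqrt D)$. The result, $\mathbb E_{p^*}H(p^*(\cdot\mid Y_{<i}))$, is within $D$ of $\mathcal L_s$. ∎

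**Proof of Proposition 4.4.** Let $p_k^*$ be the law of $k$ human tokens. If $|\log(f_k/p_k^*)|>1/(2d)$, then $|1-\sqrt{f_k/p_k^*}|\ge1/(5d)$. By Markov's inequality, this has human probability at most $25d^2h^2(p_k^*,f_k)\le25d^2k\varepsilon$. The same holds for $g_k$. Summing over the $d$ levels of intervals, a human segment is rejected with probability at most $50d^3N\varepsilon\le1/4$. Since $\mathrm{TV}(p_N^*,f_N)\le\sqrt{N\varepsilon}\le1/4$, a model segment is accepted with probability at least $1/2$.

Restrict $f_N$ to accepted segments, without normalizing. We claim that its marginal on an interval $I$ at depth $i$, with $|I|\ge2$, is at most $e^{2i/d}f_{|I|}$. This holds at the root and passes to a left child by summation. For a right child, replace $f_{|I|}$ by $e^{1/d}g_{|I|}$, sum out the left half, and replace $g_{|I|/2}$ by $e^{1/d}f_{|I|/2}$. Both replacements are valid on accepted strings. After normalizing, each marginal is at most $2e^2f_{|I|}\le15f_{|I|}$.

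So if the $\ell$ tokens lie inside $I$, they fall in $S$ with probability at most
$$15\Big(\sqrt{p_\ell^*(S)}+\sqrt{|I|\varepsilon}\Big)^2\le30\big(p_\ell^*(S)+|I|\varepsilon\big).$$
The smallest dyadic interval containing them has length $2^i$ with probability at most $\ell/2^i$, because they must cross its midpoint. They cross a segment boundary with probability at most $\ell/N$. The total is at most $30p_\ell^*(S)+30d\ell\varepsilon+\ell/N$, and $30d\varepsilon\le1/N$. ∎

## B Proofs for Left-to-Right Decoders

### B.1 Proof of Theorem 5.1

Map each window to the overlapping pair $\iota(y)=(y_{1:T-1},y_{2:T})$. Regard pairs as windows of length $2T-2$, with contexts of length $T-1$. Let $f=g$ be the image of $\hat p$ under $\iota$. Assumption 4.1 holds, because $b(z)=\sum_{v\in\mathcal V}\hat p(vz)$, and a backward step draws $v$ in proportion to $\hat p(vz)$. The image of $p^*$ is balanced. Theorem 4.2 therefore gives a balanced model $\tilde p$ on pairs, with marginal $\tilde\pi$ and divergence at most $D=\delta+\gamma$.

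The decoder extends the prompt to a string $Z_0$ of $T-1$ tokens using $\hat p$. It then runs the chain $Z_1,Z_2,\dots$ defined by $\tilde p$ and outputs the last token of each state.

*Log loss.* The initial extension costs its conditional entropy plus at most $\delta$. After that, the probability of a human continuation is at least the probability that the chain follows its successive substrings. Each token then costs at most $H_{p^*}(Y_T\mid Y_{<T})+D$. By stationarity, $H_{p^*}(Y_i\mid Y_{<i})$ is nonincreasing in $i$. The entropy terms therefore average to at most $\bar H$ over any whole number of rounds.

*Generation error.* The law of $Z_0$ and the law $\tilde\pi$ are each within Hellinger distance $\sqrt D$ of the law of $T-1$ human tokens. Starting from $\tilde\pi$ instead thus moves the law of the whole text by at most $2\sqrt D$.

With that start, every pair $(Z_{s-1},Z_s)$ has law $\tilde p$, so it lies outside the image of $\iota$ with probability at most $D$. If the last $\min\{s,T\}$ pairs all lie in the image, the last $T$ tokens of text equal $\iota^{-1}(Z_{s-1},Z_s)$. This fails with probability at most $TD$. Extend $\iota^{-1}$ arbitrarily to all pairs. The law of $\iota^{-1}(Z_{s-1},Z_s)$ is then within $\sqrt D$ of $p^*$. By the triangle inequality and $T\ge2$,
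$$\mathrm{Err}_t\le\big(3+\sqrt{2T}\big)^2D\le13TD .\qquad∎$$

### B.2 Proof of Theorem 5.2

We build a source that moves slowly along short cycles of keys. The model follows the same moves, except that once per cycle it steps into a trap. Low log loss forces the decoder to keep moving, and forward queries do not tell it where the trap begins.

**Parameters.** Set
$$N=2^{j/2},\qquad\zeta=N^{-1/6},\qquad\lambda=\min\{1/2,\ \delta n/(4j^2)\},$$
and let $k$ be the power of two in $[8\lambda j/\delta,\,16\lambda j/\delta)$. Choose $C$ large enough that $j\ge4$ and $\zeta\le\min\{1/Q,\ \delta/(10^6j)\}$. The hypothesis on $K$ gives $K\delta\le8c\lambda$ and $n\ge2j$. It follows that
$$2^{-j}\le\delta\le\lambda,\qquad2\le k\le N,\qquad t\ge\frac1{48K\delta},\qquad\lambda t\ge20 .$$

**The source.** Take $N^2=2^j$ nodes. Arrange $N$ of them in a cycle, the *trap*, and split the rest into paths of $k$ nodes. Let $\phi$ advance one step along each path and around the trap. It sends the last node of each path into the trap, with at most $N/k$ paths entering at any one node. On the paths, let $\sigma$ agree with $\phi$, except that it sends the last node of a path back to the first.

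An instance is a bijective labeling of the nodes by $j$-bit *keys*. The source runs a stationary chain that is uniform on the path nodes. At each step it applies $\sigma$ with probability $\lambda$ and otherwise stays put. It writes each key followed by $n-j$ blanks, with a uniformly random phase. This is a stationary token process, and it never writes a trap key.

A prompt determines its phase. Call the phase *cut* if the window starts strictly inside a key, which has probability less than $j/n\le1/2$. An uncut window has one complete key in each half. A cut window meets three keys.

**The model.** The model draws a uniform phase and a uniform first key $x\in\{0,1\}^j$. In an uncut phase, the second key is $x$ with probability $1-\lambda$, is $\phi(x)$ with probability $\lambda(1-1/k)$, and is otherwise uniform. In a cut phase, each of the next two keys repeats its predecessor with probability $1-\lambda$ and is otherwise uniform. On prefixes of probability zero the model predicts uniformly. Any next-token query can be answered with at most one evaluation of $\phi$ on a key.

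We bound the divergence by the chain rule and data processing:

- The first key contributes $\log\frac N{N-1}\le\delta/4$.
- An uncut transition contributes at most $\lambda\big(\frac2k+\frac{\log(k2^j)}k\big)\le\frac{2\lambda j}k\le\delta/4$.
- The cut phases contribute at most $\frac jn\cdot2\lambda j\le\delta/2$.

Thus $\mathrm{KL}(p^*\|\hat p)\le\delta$.

**Low loss forces the decoder to move.** Suppose (a) fails for every labeling. Given a cut prompt, the next $n$ human tokens repeat it except with probability at most $2\lambda$. Consider the predictor that repeats the prompt with probability $1-\lambda$ and otherwise draws its $j$ bits uniformly. Its loss shows that the conditional entropy is at most $2\lambda+2\lambda\log(2^j/\lambda)\le4\lambda j$. So cut phases contribute at most $4\lambda j^2/n\le\delta$ to $n\bar H$.

In an uncut phase, the human rounds form a stationary Markov chain. Let $\Delta$ be the expected KL divergence from the human continuation to the decoder's continuation over $t$ rounds, given an uncut prompt. Losses on cut prompts are nonnegative, so $\Delta/2\le t(K\delta/2+\delta)$. Hence $\Delta\le3K\delta t\le1/8$. By Pinsker's inequality, the two joint laws of prompt and continuation are within total variation $1/4$. From now on we condition on an uncut phase.

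Let $E$ be the event that the continuation keeps the prompt's format, that each key equals its predecessor or the image of its predecessor under $\phi$, and that the key changes at least $\lambda t/2$ times. Human text makes a move on which $\sigma\ne\phi$ with probability at most $\lambda t/k\le1/192$. By Chebyshev's inequality, it moves too few times with probability at most $4/(\lambda t)\le1/5$. So $E$ has human probability at least $3/4$, and probability at least $1/2$ under the decoder.

Let $v$ be the prompt's node. Let $S$ be the event that $v$ is among the last $\lceil\lambda t/2\rceil$ nodes of its path. On $E\cap S$, round $t$ contains a trap key. Moreover,
$$\Pr[S]\ge\frac{\lambda t}{2k}\ge\frac1{1536Kj}.$$

**The decoder cannot locate the trap.** Choose the labeling uniformly at random. Stop the decoder if it tries to use more than $L=N^{1/3}$ queries and samples. By Markov's inequality this has probability at most $Q/L\le\zeta$. Let $E'$ be the event that it is not stopped and $E$ holds. We can decide $E'$ with $t\le L$ further evaluations of $\phi$ along the orbit of $v$, for at most $2L$ operations in all.

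Reveal the labeling lazily. A node receives a uniform unused key when it is first reached. When an unused key is queried, draw uniform nodes until an unlabeled one appears, and give it that key. Human samples are produced by running the source's chain on nodes.

Compare this with an ideal experiment in which the prompt's node is the start of a separate infinite path. All other nodes are drawn from the original graph, using the same randomness. The ideal experiment is independent of $v$, and it labels at most $6L$ nodes of the original graph. The nodes $\phi^i(v)$ with $0\le i\le2L$ are distinct, since $2L<N$. If the ideal experiment labels none of them, then identifying its separate path with this orbit makes the two transcripts identical.

A fixed path node lies on this orbit with probability at most $(2L+1)/(N^2-N)$. A fixed trap node lies on it only if the path of $v$ enters the trap at most $2L$ steps earlier. Each entry node has probability at most $1/(N-1)$. In both cases the probability is at most $6L/N$. The transcripts therefore differ with probability at most $36L^2/N=36\zeta^2\le\zeta$.

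In the ideal experiment, $E'$ is independent of $S$ and has probability at least $1/2-2\zeta$. In the real experiment, using $\zeta\le1/(10^6Kj)$,
$$\Pr[E\cap S]\ge(\tfrac12-2\zeta)\Pr[S]-\zeta\ge\frac1{4000Kj}.$$
The phase is uncut with probability at least $1/2$. Hence, for some labeling, round $t$ contains a trap key with probability at least $1/(8000Kj)\ge c/(Kj)$. This is (b). ∎
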